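# Recovering Hidden Obstacles from the Gain Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an inverse problem arising in greedy exploration. The gain function assigns to each point already seen the volume of new space visible from it, and Ly and Tsai train a network to predict this function in place of the unknown map. We ask how much of the map it contains. In the plane, we prove that the gain function determines the entire range scan at every candidate vantage point. The hidden obstacles need no smoothness or convexity, provided the first scan has finitely many jumps. The proof expresses the derivative of the gain as the Radon transform of a measure on grazing lines. We also show that the recovery is exponentially unstable, and that uniqueness fails in every higher dimension.

## 1 Introduction

We consider the problem of recovering the hidden part of an environment from the function that steers its exploration. We work in the setting of Ly and Tsai [12].

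An *environment* is specified by its free space, a bounded open set $F\subset\mathbb R^d$. Its complement $F^c$ consists of the obstacles and the exterior of the domain. We assume that $F^c$ has finitely many connected components and is the closure of its interior. The visibility set and range function at $x\in F$ are

$$\mathcal V_x=\{y:[x,y]\subset F\},\qquad \mathcal P_x(e)=\min\{t>0:x+te\notin F\},\quad e\in S^{d-1}.$$

Each determines the other, and we call either one the *scan* at $x$. The set $\mathcal V_x$ is open, and $y\in\mathcal V_x$ if and only if $x\in\mathcal V_y$.

After scanning at $x_0,\dots,x_k$, an agent has seen $\Omega_k=\bigcup_{i\le k}\mathcal V_{x_i}$. The sequence is *admissible* if $x_{i+1}\in\Omega_i$ for each $i$, in which case $\Omega_k$ is connected. Greedy exploration moves to a point of $\Omega_k$ that maximizes the *gain*

$$g(x)=|\mathcal V_x\setminus\Omega_k|.$$

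The gain compresses each possible next scan into one number. We ask whether anything is lost:

> Do the past scans, together with the values of $g$ on $\Omega_k$, determine $\mathcal V_x$ for every $x\in\Omega_k$?

This is the most one could recover, since the data are computed from these sets.

If a single known corner in the plane causes all the occlusion, the answer is easy. The derivative of $g$ in the angle about the corner is, up to sign, half the squared length of the shadow edge. In general, the derivative is a signed sum over shadow edges cast by obstacles of unknown number, position and shape, and its terms can cancel.

### 1.1 Related works

Benedikt studies the visible area $|\mathcal V_x|$ as a field over a floor plan [2]. Cheng and Tsai optimize visibility by variational methods [4]. Ganguli et al. compute the generalized gradient of the visible area in simple polygons [7], and Banzal et al. extend this analysis to polygons with holes and prescribed target regions [1]. Pocchiola and Vegter organize visibility among convex obstacles around their tangent lines [13], a viewpoint that we borrow. These works take the environment as given.

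The closest inverse problems that we know belong to geometric tomography. Falconer recovers a convex body from its chord lengths through two suitably placed points [6]. Kincses and Kurusa study when a convex body is determined by the angles it subtends [9]. Kurusa recovers the straight segments in a union of curves from its masking function [11]. However, these data either concern one convex body or are additive over the objects. In our problem, unknown objects hide one another.

Helgason's support theorem gives uniqueness for the exterior Radon transform under rapid decay, and Strichartz proves it by a moment argument [15]. Boman and Lindskog treat measures, give a variant for support in a pointed cone, and discuss counterexamples without such assumptions [3]. Our Lemma 2.4 is Strichartz's argument. It does not suffice at the first vantage point, and Lemma 2.5 supplies the additional step.

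Our work answers the question affirmatively in the plane when the first scan has finitely many jumps (Theorem 2.6). It also shows that stability is at best logarithmic (Theorem 3.2), and that the answer is negative for $d\ge3$ (Theorem 4.1). To our knowledge, the question has not been treated in the literature.

## 2 Inverting the gain function

In this section $d=2$. We compare two environments $F$ and $\tilde F$ that have the same scans at $x_0,\dots,x_k$. A tilde marks objects belonging to $\tilde F$. Let $w$ be the indicator function of $\mathbb R^2\setminus\Omega_k$. Then

$$g(x)=\int_F w(y)\,\mathbf 1_{\mathcal V_y}(x)\,dy,\qquad w>0\ \text{ on } F\,\triangle\,\tilde F. \tag{1}$$

We use Cartesian coordinates $(u,v)$ and identify the nonvertical line $v=su+c$ with the point $(s,c)$.

### 2.1 A measure on horizons

Fix an open disk $D$ with $\overline D\subset F\cap\tilde F$. Chords and horizons are defined only for lines that meet $D$.

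**Definition 2.1 (Chord).** The *chord* $I(\ell)$ is the component of $\ell\cap F$ that contains $\ell\cap D$.

**Definition 2.2 (Horizon).** A line $\ell$ is a *horizon* of $y$ if $y\in\ell\setminus I(\ell)$, but $y\in I(\ell_1)$ for every line $\ell_1$ obtained from $\ell$ by a sufficiently small nonzero rotation about $y$ in one fixed sense. The side of $\ell$ on which these lines cross $D$ is the *lit side*.

For $y\in\ell\cap F$ and $b\in\ell\cap D$, an equivalent condition is:

**(H)** The segment $[y,b]$ meets $F^c$, and some neighborhood of it contains no point of $F^c$ strictly on the lit side.

Only one side can be lit, because $F^c$ is the closure of its interior. For a nonvertical horizon, put $\epsilon(y,\ell)=1$ if the upper side is lit, and $\epsilon(y,\ell)=-1$ otherwise.

**Lemma 2.1.** *Let $N$ be the number of components of $F^c$. Each $y\in F$ has at most $2N$ horizons, and $\mathcal V_y\cap D$ is a union of some of the pieces into which they cut $D$. In particular, a point without horizons sees all of $D$ or none of it.*

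*Proof.* A point of $\overline D$ sees all of $D$ and has no horizon, so let $y\notin\overline D$. The directions from $y$ to $D$ form an open arc $J$ of length less than $\pi$. Those along which $y$ sees $D$ form an open subset $A$. The horizons correspond to the endpoints in $J$ of the components of $A$.

Take $m$ of these components, in angular order, and choose a point $a_j\in\mathcal V_y\cap D$ with direction in the $j$th. The triangle $ya_ja_{j+1}$ has its boundary in $F$. It contains a point of $F^c$, since some intermediate direction is blocked. It therefore encloses a bounded component of $F^c$. The triangles have disjoint interiors, so $m-1\le N-1$. ∎

The incidence $y\in I(\ell)$ is an open condition on pairs $y\in\ell$, so the horizon relation is Borel. By Lemma 2.1, we can define a finite signed measure $\mu$ on lines by

$$\int\phi\,d\mu=\int_F w(y)\sum_{\ell}\epsilon(y,\ell)\,\phi(\ell)\,dy,$$

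where the sum runs over the nonvertical horizons of $y$. We call $\mu$ the *horizon measure*.

Inside $D$, each such horizon contributes $\epsilon(y,\ell)\,\delta(v-su-c)$ to the distribution $\partial_v\mathbf 1_{\mathcal V_y}$. Vertical horizons contribute nothing. Thus (1) and Fubini's theorem give

$$-\int g\,\partial_v\varphi=\iint\varphi(u,su+c)\,du\,d\mu(s,c),\qquad\varphi\in C_c^\infty(D). \tag{2}$$

Whether $\ell$ is a horizon of $y$, and its lit side, depend only on the chords of lines near $\ell$. This has two consequences.

**(L1)** Replacing $D$ by a smaller disk $D_1\subset D$ restricts $\mu$ to the lines that meet $D_1$.

**(L2)** If $I=\tilde I$ on an open set of lines, then $\mu=\tilde\mu$ on that set.

Next we show that, apart from countably many lines, a horizon can graze an obstacle at only one point, which is the same for both environments. Let $S(\ell)\subset F$ and $\tilde S(\ell)\subset\tilde F$ be the sets of points having $\ell$ as a horizon. Both are empty if $\ell$ misses $D$.

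**Lemma 2.2.** *There is a Borel set $\Gamma$ of lines, covered by countably many Lipschitz graphs $c=h(s)$, with the following properties.*

1. *All but countably many horizons of either environment belong to $\Gamma$.*
2. *For $\ell\in\Gamma$, one of $S(\ell)$ and $\tilde S(\ell)$ contains the other, and the lit side is constant on each.*

*Proof.* Let $K$ range over the nonempty intersections of $F^c$ or $\tilde F^c$ with closed convex polygons having rational vertices. Let $\mathcal H$ be the countable family of functions

$$s\mapsto\max_{(u,v)\in K}(v-su),\qquad s\mapsto\min_{(u,v)\in K}(v-su).$$

Each is Lipschitz, and convex or concave.

Call $s$ *good* if every member of $\mathcal H$ is differentiable at $s$, and any two members that agree at $s$ have the same derivative there. A convex function has countably many points of nondifferentiability, and a zero with nonzero derivative is isolated. Hence all but countably many $s$ are good. Set

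$$\Gamma=\{(s,h(s)): s\text{ good},\ h\in\mathcal H\}.$$

For $\ell=(s,h(s))\in\Gamma$, let $z(\ell)$ be the point of $\ell$ with abscissa $-h'(s)$. It does not depend on the choice of $h$.

Suppose $\ell$ is a horizon of $y$ in $F$, and take $b\in\ell\cap D$. Choose a rational convex polygon that contains $[y,b]$ and lies in the neighborhood given by (H). Then $\ell$ supports the corresponding set $K$. Each $K$ has at most two supporting lines in a given direction. So there are only countably many horizons that are vertical or have a slope that is not good. The same holds in $\tilde F$, which proves part 1.

Now let $\ell=(s,h(s))$ have good slope, with $h$ coming from this $K$. For any $(u_0,v_0)\in K\cap\ell$, the function $t\mapsto v_0-tu_0$ touches $h$ from one side at $s$, so $u_0=-h'(s)$. Therefore $z(\ell)$ is the only point of $F^c$ on $[y,b]$.

It follows that $y$ lies in the component of $\ell\cap F$ that starts at $z(\ell)$ and runs away from $D$. Conversely, every point of this component satisfies (H) with the same lit side, because that side is free near $z(\ell)$. Thus $S(\ell)$, if nonempty, is an open segment starting at $z(\ell)$ and running away from $D$. The same is true of $\tilde S(\ell)$, which proves part 2. ∎

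**Lemma 2.3.** *If $\mu=\tilde\mu$ and $\mathcal V_a=\tilde{\mathcal V}_a$ for one point $a\in D$, then $\mathcal V_x=\tilde{\mathcal V}_x$ for all $x\in D$.*

*Proof.* We use the area formula [5]: for a locally Lipschitz map $\Phi:\mathbb R^2\to\mathbb R^2$ and a Borel function $\psi\ge0$,

$$\int\psi\,|\det D\Phi|=\int\sum_{p\in\Phi^{-1}(y)}\psi(p)\,dy.$$

Horizons outside $\Gamma$ cover a set of area zero and can be ignored. Partition $\Gamma$ into countably many Borel pieces, each lying on one graph $c=h(s)$. On such a piece, take $\Phi(s,u)=(u,su+h(s))$, so that $|\det D\Phi|=|u+h'(s)|$. Since the lit side is constant on $S(\ell)$, the density of $\mu$ with respect to $ds$ has absolute value

$$\int_{S(\ell)}w\,|u+h'(s)|\,du.$$

For almost every $s$, this equals the same integral over $\tilde S(\ell)$. The two sets are nested, so $w=0$ almost everywhere on $S(\ell)\setminus\tilde S(\ell)$. This difference contains $S(\ell)\setminus\tilde F$, where $w>0$ by (1). Hence $S(\ell)\setminus\tilde F$ has length zero. A second application of the area formula shows that almost every point of $F\setminus\tilde F$ has no horizon in $F$.

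Suppose $\mathcal V_x\not\subset\tilde{\mathcal V}_x$ for some $x\in D$. Then the open set $\mathcal V_x$ meets $\tilde F^c$, and so contains a disk lying in $\tilde F^c$. Choose a point $y$ of this disk that has no horizon in $F$. It sees $x$ in $F$, so it also sees $a$ by Lemma 2.1. Then $y\in\mathcal V_a=\tilde{\mathcal V}_a\subset\tilde F$, a contradiction. The reverse inclusion is symmetric. ∎

### 2.2 A support theorem

It remains to pass from equal gains to equal horizon measures. In this subsection, $\nu$ is a finite signed measure with compact support in the $(s,c)$-plane such that, for some $\delta>0$,

$$\iint\varphi(u,su+c)\,du\,d\nu=0\qquad\text{for all }\varphi\in C_c^\infty\big((-\delta,\delta)^2\big). \tag{3}$$

By the *projection* of a measure we mean its image on the $c$-axis, restricted to $(-\delta,\delta)$.

**Lemma 2.4.** *For each integer $j\ge0$, the projection of $s^j\nu$ has a polynomial density of degree at most $j$. The restriction of $\nu$ to $\{c=0\}$ is zero. If $\nu$ vanishes on $\{-\delta<c<0\}$, then it vanishes on $\{|c|<\delta\}$.*

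*Proof.* Let $\psi\in C_c^\infty(-\delta,\delta)$. Using product test functions in (3), we get $\int\psi(su+c)\,d\nu=0$ for $|u|<\delta$. Differentiating $j$ times at $u=0$ gives

$$\int s^j\psi^{(j)}(c)\,d\nu=0.$$

So the $j$th distributional derivative of the projection of $s^j\nu$ is zero, which proves the first claim.

These projections have no atom at $0$, and they vanish identically if they vanish on $(-\delta,0)$. Both remaining claims now follow from the Weierstrass approximation theorem. ∎

The next lemma allows the support of $\nu$ to reach $\{c=0\}$ from both sides.

**Lemma 2.5.** *Suppose $\nu$ is concentrated on a finite union of cones*

$$C_i=\{(s_i+ct,\ c):\ \epsilon_ic\ge0,\ t\in T_i\},$$

*where $\epsilon_i=\pm1$ and $T_i\subset\mathbb R$ is compact. Assume that $T_i\cap T_j=\emptyset$ whenever $i\ne j$ and $s_i=s_j$. Then $\nu$ vanishes on a strip $\{|c|<\delta_1\}$ with $\delta_1>0$.*

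*Proof.* We may assume there is at least one cone. Let $\Pi$ be the monic polynomial whose roots are the distinct values $s_i$, each simple. Let $M=\deg\Pi$, and put $\tau=\Pi(s)/c$. By Lemma 2.4, the set $\{c=0\}$ can be ignored.

On $C_i$, the pair $(s,\tau)$ tends to $(s_i,\Pi'(s_i)t)$ as $c\to0$, uniformly in $t$. The compact sets $\{s_i\}\times\Pi'(s_i)T_i$ are pairwise disjoint. After decreasing $\delta$, the map $(s,\tau)$ therefore sends the parts of $\bigcup C_i$ with $0<c<\delta$ and with $-\delta<c<0$ into disjoint compact sets $E_+$ and $E_-$.

We claim that if $P(s,\tau)$ is a polynomial of degree $q$, then the projection of $P\nu$ has a polynomial density of degree at most $Mq$. For a monomial $s^\alpha\tau^\beta$, Lemma 2.4 shows that the density is $c^{-\beta}$ times a polynomial of degree at most $\alpha+M\beta$. This density is integrable, because the monomial is bounded on $E_+\cup E_-$. It therefore has no pole at $0$, and the claim follows.

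By the Weierstrass theorem, there is a polynomial $R(s,\tau)$ with values in $[0,0.01]$ on $E_-$ and in $[0.99,1]$ on $E_+$. We amplify this gap with the usual majority polynomial

$$P_n=\sum_{l>n/2}\binom nl R^l(1-R)^{n-l}.$$

Since $2^n(0.01)^{n/2}=5^{-n}$, we have $|P_n|\le5^{-n}$ on $E_-$ and $|1-P_n|\le5^{-n}$ on $E_+$.

Fix $j\ge0$ and define, for $|r|<\delta$,

$$Q_n(r)=\int_{\{-\delta<c\le r\}}s^jP_n\,d\nu.$$

By the claim, $Q_n$ is a polynomial of degree at most $\kappa n+Mj+1$, where $\kappa=M\deg R$. On $[-\delta,0]$ it is bounded by $A_j5^{-n}$, where $A_j=\int|s|^j\,d|\nu|$.

Chebyshev's growth bound [14] says that a polynomial of degree at most $q$, bounded by $1$ on $[-1,1]$, is bounded by $(\xi+\sqrt{\xi^2-1})^q$ at $\xi\ge1$. Put $\xi=1+2r/\delta$. Choose $\delta_1\in(0,\delta)$, independent of $j$, such that $(\xi+\sqrt{\xi^2-1})^\kappa\le4$ for $0<r<\delta_1$. For these $r$ we get $Q_n(r)=O((4/5)^n)$, and hence

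$$\int_{\{0<c\le r\}}s^j\,d\nu=\lim_{n\to\infty}Q_n(r)=0.$$

This holds for all $j$ and all $r\in(0,\delta_1)$, so $\nu$ vanishes on $\{0<c<\delta_1\}$. The negative side is symmetric. ∎

### 2.3 Uniqueness for planar environments

**Definition 2.3 (Finitely many jumps).** A scan has *finitely many jumps* if its range function has finitely many discontinuities, with one-sided limits at each.

Every scan has this property if $F$ is semialgebraic, for example if it is bounded by polygons and circles. If $\partial F$ is of class $C^2$, almost every scan has it. Indeed, by the area formula, almost every point lies on the tangent lines of only finitely many boundary points.

**Theorem 2.6.** *Let two planar environments have the same scans at $x_0,\dots,x_k$, and suppose the scan at $x_0$ has finitely many jumps. Let $G$ be a connected open set with $x_0\in G\subset\Omega_k$. If $g=\tilde g$ almost everywhere on $G$, then*

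$$\mathcal V_x=\tilde{\mathcal V}_x\qquad\text{for every }x\in G.$$

For an admissible sequence, taking $G=\Omega_k$ answers the question of Section 1. To determine a single scan $\mathcal V_x$, it is enough to know the gain on an arbitrarily thin neighborhood of a path from $x_0$ to $x$.

*Proof.* Let $Z$ be the interior of $\{x\in G:\mathcal V_x=\tilde{\mathcal V}_x\}$.

*Step 1: $x_0\in Z$.* Put the origin at $x_0$ and write $\mathcal P=\mathcal P_0$. Choose axes so that none of the jump directions $e_i$ is vertical, and let $s_i$ be the slope of $e_i$.

The function $\mathcal P$ is lower semicontinuous, so at least one of its one-sided limits at $e_i$ exceeds $\mathcal P(e_i)$. If both did, then $F^c$ would be contained in a line near $\mathcal P(e_i)e_i$, which is impossible. Let $r_i$ be the larger limit. Set $\epsilon_i=1$ if it is taken from above the line $\mathbb Re_i$, and $\epsilon_i=-1$ otherwise. Define

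$$W_i=\{te_i:\mathcal P(e_i)\le t\le r_i\},\qquad T_i=\{-1/u:(u,v)\in W_i\}.$$

Distinct jump directions with the same slope are opposite, so their sets $T_i$ have opposite signs. The resulting cones $C_i$ thus satisfy the disjointness condition of Lemma 2.5.

Choose a disk $D$ centered at $0$ with $\overline D\subset G\cap\mathcal V_0$, whose radius is smaller than $|u|/2$ for all $(u,v)\in\bigcup W_i$. We claim that if $\ell=(s,c)$ meets $D$ and $I(\ell)\ne\tilde I(\ell)$, then $\ell\in\bigcup C_i$.

The scans at $0$ agree, so $c\ne0$. Consider the component of $\ell\cap\mathcal V_0$ containing $\ell\cap D$. It has an endpoint $y\in F\cup\tilde F$, since otherwise it would equal both chords. Put $e=y/|y|$. We have $y\notin\mathcal V_0$, and the point $\mathcal P(e)e$ is free in neither environment. Hence $|y|>\mathcal P(e)$.

Approaching $y$ along the component shows that a one-sided limit of $\mathcal P$ at $e$ is at least $|y|$. So $e=e_i$ and $y\in W_i$ for some $i$, and $\ell\cap D$ lies on the side of $\mathbb Re_i$ specified by $\epsilon_i$. By the choice of radius, the point $(0,c)$ of $\ell$ lies on that side too, so $\epsilon_ic>0$. Writing $y=(u,s_iu)$ gives $s=s_i-c/u$. This proves the claim.

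The cones are closed, so (L2) shows that $\nu=\mu-\tilde\mu$ is concentrated on their union. Its support is bounded, because it is carried by lines that meet both $D$ and some $W_i$. It satisfies (3) by (2). By Lemma 2.5, $\nu$ vanishes on a strip about $\{c=0\}$.

Since the slopes in its support are bounded, $\nu$ vanishes on the lines that meet a sufficiently small disk about $0$. By (L1) and Lemma 2.3 with $a=0$, this disk lies in $Z$.

*Step 2: $Z=G$.* Suppose not. Since $G$ is connected, $\partial Z$ meets $G$. Choose a point of $Z$ close to a point of $G\cap\partial Z$, and take the largest open disk $D_0\subset Z$ centered there. Its boundary contains a point $x^*\in G\setminus Z$.

Choose new coordinates with $x^*=0$ and the center of $D_0$ on the negative $v$-axis. Let $D$ be a disk about $0$ with $\overline D\subset G$. Shrink $D_0$ toward $0$ until it lies in $D$. It then has center $(0,-\rho)$ and radius $\rho$ for some $\rho>0$.

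A line that meets $D_0$ has the same chord in both environments. Let $D_1$ be the disk of radius $\rho/4$ about $0$, and let $\nu$ be the difference of the two horizon measures for $D_1$. By (L1) and (L2), $\nu$ is concentrated on lines that miss $D_0$ and meet $D_1$. These satisfy

$$|c+\rho|\ge\rho\sqrt{1+s^2},\qquad |c|<\tfrac\rho4\sqrt{1+s^2}.$$

Together the inequalities give $\sqrt{1+s^2}<4/3$ and $0\le c<\rho/3$. Thus $\nu$ has compact support and vanishes for $c<0$. By (2) and Lemma 2.4, it vanishes on a strip about $\{c=0\}$.

As in Step 1, the horizon measures then agree for a small disk about $x^*$. This disk contains a point of $D_0\subset Z$, so it lies in $Z$ by Lemma 2.3. This contradicts $x^*\notin Z$. ∎

The proof uses only that $w$ is bounded, Borel, nonnegative, and positive on $F\triangle\tilde F$. In particular, it applies to $w\equiv1$ and any connected open set $G\subset F\cap\tilde F$ containing $x_0$. So Benedikt's area field on a connected open region, together with one scan in that region having finitely many jumps, determines all scans from the region.

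## 3 Predicting the gain function

### 3.1 Exact prediction

Ly and Tsai learn the gain on a restricted class $\mathscr S$ of environments. One might hope for classes in which the observations determine the gain without determining the map. In the plane, Theorem 2.6 rules this out.

**Corollary 3.1.** *Let $\mathscr S$ be a class of connected planar environments whose scans all have finitely many jumps. The following are equivalent.*

1. *There is a rule that, given the scans along any admissible sequence in any member of $\mathscr S$, returns the exact gain on $\Omega_k$.*
2. *Each member of $\mathscr S$ is determined within $\mathscr S$ by any one of its scans.*

*Proof.* Clearly 2 implies 1. Assume 1, and let $F,\tilde F\in\mathscr S$ have the same scan at $x_0$. If their scans agree along an admissible sequence starting at $x_0$, then their gains agree. By Theorem 2.6, so do their scans at every possible next point.

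By induction, every admissible sequence of $F$ starting at $x_0$ is admissible in $\tilde F$. Every point of $F$ ends such a sequence, because $F$ is polygonally connected. Hence $F\subset\tilde F$, and equality follows by symmetry. ∎

### 3.2 A bound for approximate prediction

A very accurate gain function can still leave the next scan much less accurately determined. For $\lambda\ge0$, consider the L-shaped room

$$L_\lambda=\big((-2,\lambda)\times(0,1)\big)\cup\big((-2,-1)\times(-1,1)\big),\qquad x_0=(-9/8,\,-1/2).$$

The region visible from $x_0$ is

$$U=\{(u,v)\in L_0:\ u<-1\ \text{ or }\ v>4(u+1)\}\subset\{u<-3/4\}.$$

**Theorem 3.2.** *There is a constant $c_0>0$ with the following property. For every integer $m\ge1$, there are two simply connected planar environments, with diameter and perimeter bounded independently of $m$, such that $\mathcal V_{x_0}=\tilde{\mathcal V}_{x_0}=U$ and, for $k=0$,*

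$$\sup_U|g-\tilde g|\le2^{-m},\qquad |\mathcal V_x\,\triangle\,\tilde{\mathcal V}_x|\ge\frac{c_0}m\quad\text{for all }x\in U\cap\{v>3/4\}.$$

*The latter set contains every maximizer of either gain on $U$.*

Thus no Hölder stability estimate holds in this class. An error $\varepsilon$ in the gain is compatible with an error of order $1/\log(1/\varepsilon)$ in the next greedy scan. The idea is to cut a row of pockets into the hidden wall and perturb them with alternating signs.

*Proof.* We use the standard cutoff functions obtained by repeated convolution [8, §1.3]. Fix a smooth function with values in $[0,1]$, supported in $[0.03,0.22]$ and equal to $1$ on $[0.08,0.17]$. Convolve it $m$ times with the uniform probability density on $[-\frac1{50m},\frac1{50m}]$, and call the result $b$.

Then $0\le b\le1$, the support of $b$ lies in $(0,1/4)$, and $b=1$ on $[0.1,0.15]$. The derivatives $b'$ and $b''$ are bounded independently of $m$. Differentiating $j$ of the convolution factors gives

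$$|b^{(j)}|\le(50m)^j,\qquad0\le j\le m. \tag{4}$$

*The environments.* Let $n=120m$. For integers $n/2\le i<n$, put $z_i=(0,i/n)$. Form $F$ by adding to $L_0$ the open segments $\{0\}\times(\frac in,\frac{i+1}n)$ and the triangular pockets

$$\{z_i+t(1,s):\ s>0,\ 0<t<r(s)/n\},\qquad r(s)=\frac1{1+s}.$$

Form $\tilde F$ in the same way, replacing $r$ in pocket $i$ by the positive function $r_i$ with

$$r_i(s)^2=r(s)^2+2\eta(-1)^i\,b\big(\tfrac in-\tfrac12\big)\,b'(s).$$

The back wall of each original pocket has slope $-1$. For a sufficiently small constant $\eta\in(0,1)$, independent of $m$, each perturbed back wall is a graph over $u$ with the same endpoints and slope less than $-3/4$.

The pockets therefore lie in disjoint horizontal strips and have perimeter $O(1/n)$. Both environments are simply connected, and both have visibility set $U$ at $x_0$.

*Visibility.* Let $x=(u,v)\in U$. Whether $x$ sees a point of $L_0$ does not depend on the pockets. Now let $y=z_i+t(1,s)$ lie in a pocket of either environment. The segment $[x,y]$ has slope greater than $-2/3$, since $y$ has height above $1/2$ and $u<-3/4$. So it stays below the back wall of that pocket.

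Consequently, $x$ sees $y$ exactly when the segment passes above $z_i$ and its part in the left half-plane lies in $L_0$. Neither condition involves the back wall. The first is

$$s>\sigma_i(x):=\frac{i/n-v}{|u|}.$$

For $s<1/4$ it implies the second, because the line through $z_i$ with slope $s$ passes above the corner $(-1,0)$.

*The gains.* The pockets differ only where $0<s<1/4$. Using the area element $t\,dt\,ds$, we get

$$\tilde g(x)-g(x)=-\frac\eta{n^2}\sum_{i\in\mathbb Z}(-1)^i f(i/n),\qquad f(\xi)=b\big(\xi-\tfrac12\big)\,b\Big(\frac{\xi-v}{|u|}\Big). \tag{5}$$

By (4) and the Leibniz rule, $|f^{(m)}|\le(50m)^m(1+\frac43)^m\le n^m$. Hence the $m$th forward differences of the sequence $f(i/n)$ have absolute value at most $1$. At most $n$ of them are nonzero.

Taking a forward difference multiplies an alternating sum by $-2$. The sum in (5) is therefore at most $2^{-m}n$ in absolute value, which proves the first estimate.

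*The scans.* If $v>3/4$, then $\sigma_i(x)<0$ for every perturbed pocket. All the changes are visible from $x$, and

$$|\mathcal V_x\,\triangle\,\tilde{\mathcal V}_x|=\frac\eta{n^2}\sum_i b\big(\tfrac in-\tfrac12\big)\int|b'|\ \ge\ \frac\eta{n^2}\cdot\frac n{20}\cdot2=\frac{\eta}{1200\,m}.$$

Finally, the point $(-\frac32,1-\frac1{2n})\in U$ sees all of either environment. Every maximizer must therefore see almost all of the top pocket. This forces $\sigma_{n-1}(x)\le0$, so $v\ge1-1/n>3/4$. ∎

By (5), the two gains agree exactly on $U\cap\{v>3/4\}$, where the scans differ. So the requirement $x_0\in G$ cannot be dropped from Theorem 2.6.

## 4 Higher dimensions

In the plane, a shadow edge is a segment, and its starting point and one weighted length determine it. In higher dimensions, Cavalieri's principle allows many shapes with the same weight.

**Theorem 4.1.** *For every $d\ge3$ and $\varepsilon>0$, there are two polyhedral environments in $\mathbb R^d$ with the same first scan and the same gain on $\Omega_0$, such that every maximizer $x$ of this gain satisfies*

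$$|\mathcal V_x\cap\tilde{\mathcal V}_x|\le\varepsilon\,|\mathcal V_x|.$$

*Proof.* It suffices to treat $d=3$ and then take the product with $(0,1)^{d-3}$. Start at $(x_0,0)$ in the two environments

$$F_\pm=\{(u,v,z)\in L_\lambda\times\mathbb R:\ |z|<u+3,\ \pm z>-3\}.$$

Each is the intersection of $L_\lambda\times\mathbb R$ with a convex set. So two of its points see each other exactly when their projections do in $L_\lambda$. The environments coincide for $u<0$, so their first scans agree.

The gain at $(u,v,z)$ is the integral of the length of the $z$-fiber over the part of $L_\lambda\setminus U$ visible from $(u,v)$. The fibers of $F_+$ and $F_-$ are reflections of each other, so the gains agree.

The point $(-\frac32,\frac12,0)\in\Omega_0$ sees all of either environment. Every maximizer therefore sees almost all of it. Since

$$|F_\pm|\ge\lambda^2/2,\qquad |F_+\cap F_-|\le6(\lambda+3),$$

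the result follows by taking $\lambda$ large. ∎

## 5 Conclusion

We showed that, in the plane, the exact gain function carries the same information as all possible next scans together. An approximate gain can carry much less, and in higher dimensions even the exact gain can. These two facts give a mathematical reason to learn the gain directly, as in [12] and its multi-coverage extension [16], without first predicting the map.

Three questions remain. We do not know whether the assumption on the first scan can be removed; it enters only in Step 1 of Theorem 2.6. We have not proved a stability estimate to match Theorem 3.2, although logarithmic rates are typical of severely ill-posed problems [10]. Finally, Theorem 4.1 relies on a straight occluding edge, and uniqueness may still hold for strictly convex obstacles in a known three-dimensional room.
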